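# Limits of the mirror-message hierarchy in distributed service systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the mirror-message approximation for the stochastic service provision game can be improved by raising its order. The approximation of order $k$ enforces the correct joint activity statistics on every set of $k$ users, and it is exact when $k$ equals the number $N$ of users. We prove that a linear order can be necessary, even if the truncated measure is evaluated exactly. Consider sparse random instances with two utility values, large degree and capacity, and demand just below saturation. There every order from 2 to a constant fraction of $N$ overestimates the average utility loss by a factor that tends to $4(1-\log 2)\simeq1.23$, and the first order overestimates it by an arbitrarily large factor. When every user is active with probability $1/2$, the worst case has a sharp threshold at order $N/2$. Up to order $(1/2-\epsilon)N$, there are bounded-degree games in which the approximation predicts almost complete congestion, although with high probability every Nash equilibrium is almost optimal. From order $(1/2+\epsilon)N$ on, the entropy per user and all self-averaging observables are asymptotically correct on every bounded-degree game.

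## Introduction

The administrator of a wireless network or of a system of public offices usually knows who might request service, but not who will be present at a given time. The users who do appear compete for units of limited capacity and settle in one of many Nash equilibria. Predicting the quality of service therefore requires two averages, one over the equilibria of a given population and one over the population itself.

Altarelli, Braunstein and Dall'Asta [1] proposed a way to perform both at once. They treat the activity of the users as a dynamical variable, which favors populations with many equilibria, and they correct this bias with *mirror messages* that restore the activity probability of each user. This is the first level of a hierarchy due to Morita [2]. The next levels restore the statistics of pairs, triples and so on, and the last is exact. The first level was very accurate on the instances tested in [1], where the higher levels are put forward as a systematic route to further improvement.

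In this paper we bound what that route can achieve. The obstacle comes from another finding of [1], namely that congested equilibria can be exponentially more numerous than efficient ones. A population can be arranged to sustain extra congestion while every small group of users looks perfectly random. The approximation cannot exclude such populations, and their many equilibria make them dominate its predictions.

We first show that this happens in the random ensemble of [1], at large degree and capacity and close to saturation. We compute the leading error and find that it does not change between order 2 and a linear order (Theorem 1). We then construct bounded-degree games, with activity probabilities $1/2$, on which the prediction is qualitatively wrong up to order $(1/2-\epsilon)N$ (Theorem 2). Finally we show that the constant $1/2$ is optimal for these probabilities (Theorem 3). All three results concern the truncated measures themselves, before Belief Propagation is used to evaluate them.

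## Related Work

Morita's method [2,3], also called constrained annealing, gives a monotone sequence of bounds on the quenched free energy. Convergent sequences of this kind were obtained for two-dimensional spin glasses in [4]. Several limitations are known. The joint law of spins and disorder can fail to be Gibbsian [5]. Külske [6] showed that a simple Morita scheme is flawed for the mean-field random field Ising model, and the first case of our Theorem 1 is a failure of a similar kind. The closest result to ours is that of Caravenna and Giacomin [7]. For pinning and wetting models, they proved that multipliers built from a fixed local function of the disorder cannot improve the annealed bound on the critical point. We allow arbitrary multipliers on all sets of up to linearly many variables, and we obtain extensive errors in a physical observable. We know of no earlier linear lower bound or sharp threshold for the order of the hierarchy.

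Our tools come from the study of $k$-wise independent distributions [8]. The use of sparse parity constraints and expansion to hide a global structure is standard in lower bounds for convex relaxations [9,10]. In particular, we borrow from [10] the idea of combining pairwise independence with expansion, which is also related to quiet planting [11]. The second-moment bound behind Theorem 3 is essentially that of Bhangale and Potukuchi [12]. What we add there is its consequence for the entropy, through a monotonicity property of the game.

## The model

### The service provision game

An instance is a bipartite graph between $N$ users and a set $\mathsf S$ of $M$ service units. An edge $(ua)$ has a positive weight $w_{ua}$ and a positive value $v_{ua}$, and unit $a$ has capacity $C_a$. Users are active independently, with probabilities $p_u\in(0,1)$. We write $P$ for the law of the activity pattern $t\in\{0,1\}^N$, and we identify $t$ with the set of active users.

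An *assignment* connects each active user to at most one adjacent unit, so that the total weight on each unit is at most its capacity. A user served by $a$ has utility $v_{ua}$, an unserved user has utility zero, and $U$ is the total utility. A unit is *available* to $u$ if its spare capacity is at least $w_{ua}$. A user is *content* if no available unit offers her a higher value. A Nash equilibrium is an assignment in which all active users are content, and $\mathcal N(t)$ is the number of equilibria.

**Lemma 1.** *An assignment in which all served users are content can be completed to an equilibrium without moving them. Moreover, $\mathcal N(t)\ge1$, and $\mathcal N(t)$ does not decrease when a user is added to $t$.*

*Proof.* Give each unserved active user in turn her best available unit, if she has one. Loads only increase, so a content user stays content. Applying this step to one new user maps the old equilibria injectively to new ones. ∎

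### Example

Take two users with $p_u=1/2$. They share one unit of value 2, which can hold only one of them, and each has a private unit of value 1. There are two equilibria when both users are active, and one otherwise. The congested pattern has probability $1/4$. If we weight the patterns by $\mathcal N(t)$ and then restore the two marginals by external fields, its probability becomes $1-1/\sqrt2\simeq0.29$. Here a correction on pairs removes the bias. We will see that in large systems the bias can survive corrections of linear order.

## Methods

### The mirror hierarchy as a variational problem

Let $\mathcal Q_k$ be the set of laws of $t$ that agree with $P$ on every set of at most $k$ users. Let $\mathscr C(x,t)$ indicate that $x$ is an equilibrium for $t$. The approximation of order $k$ is the probability measure

$$P_k(x,t)=\mathscr C(x,t)\,P(t)\,e^{\phi_k(t)},$$

where $\phi_k$ is a polynomial of degree at most $k$, chosen so that the marginal $Q_k$ of $t$ belongs to $\mathcal Q_k$. Given $t$, the equilibrium $x$ is uniform. The mirror measure of [1] is $P_1$, and the exact quenched measure is $P_N$. We write $\langle\cdot\rangle_k$ for averages under $P_k$. Logarithms are natural.

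Consider the strictly concave functional

$$\Psi(Q)=\mathbb E_Q\log\mathcal N(t)-\mathrm{KL}(Q\|P).$$

The polytope $\mathcal Q_k$ contains the strictly positive law $P$, so $\Psi$ has a unique maximizer on it, and this maximizer is strictly positive. The Lagrange conditions say precisely that $\log[Q/(P\mathcal N)]$ has degree at most $k$. Thus $P_k$ exists and is unique, and the entropy it predicts is

$$S_k:=\Psi(Q_k)=\max_{Q\in\mathcal Q_k}\Psi(Q).\tag{1}$$

In particular $S_1\ge S_2\ge\dots\ge S_N=\mathbb E_P\log\mathcal N$.

### From entropy to observables

For an observable $\Phi$, let $Z_t(s)=\sum_x\mathscr C(x,t)e^{s\Phi(x,t)}$. Jensen's inequality at fixed $t$ gives

$$S_k+s\langle\Phi\rangle_k\le\mathbb E_{Q_k}\log Z_t(s)-\mathrm{KL}(Q_k\|P).\tag{2}$$

We will bound $S_k$ from below by inserting a trial law in (1), and bound the right side of (2) by counting. The two bounds together locate $\langle\Phi\rangle_k$.

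### Sparse codes, expanders and circuits

The worst-case construction uses three known facts.

**(F1)** For every $\epsilon>0$ there are $D$ and $\rho>0$ with the following property. For all large multiples $n$ of $D$, there is a binary matrix $H$ with $n$ columns, at most $(1-\rho)n$ rows, and at most $D$ ones in each row and column, such that every nonzero solution of $Hz=0$ over $\mathbb F_2$ has more than $(1-\epsilon)n/2$ ones. See [13], or [14, Theorem 2.14].

**(F2)** For every $\tau>0$ there is $D'$ such that, for all large $m$, some $D'$-regular graph on $m$ vertices satisfies $e(J)\le D'|J|(|J|/m+\tau/2)$ for every vertex set $J$. Here $e(J)$ counts ordered adjacent pairs in $J$. This is the expander mixing lemma applied to a random regular graph [15].

**(F3)** Whether at least a given number of $r$ bits equal one can be decided by a circuit of $O(r\log^2r)$ two-input AND and OR gates, using a sorting network [16].

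## Results

### Results on random instances

#### Definition of the ensemble

Fix $\lambda\ge4$, a degree parameter $d$ and an integer capacity $C$, and put

$$N=\lfloor2(1-\lambda/d)CM\rfloor.$$

Each user–unit edge is present independently with probability $2d/M$. It has weight 1 and a value chosen uniformly from $\{1,2\}$. All capacities equal $C$, and the $p_u$ are independent and uniform in $(0,1)$. The mean demand is thus close to a fraction $1-\lambda/d$ of the total capacity.

Unit weights are only a convenience. With weights uniform in $\{C+1,C+2\}$ and capacity $C(C+2)$, a unit again holds any $C$ users and never more. The game is then the same, and it belongs to the ensemble of [1] with zero correlation between weights and values.

#### Average value of the utility loss

We study the loss $L=2|t|-U$. All orders agree on $\langle|t|\rangle_k$, so an error in $L$ is an error of the same size in $U$.

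**Theorem 1.** *Let $\lambda\ge4$. For all sufficiently large $d$, and then all sufficiently large $C$, there is $\kappa=\kappa(\lambda,d,C)>0$ such that, with probability tending to one over the instance as $M\to\infty$,*

$$\frac{\langle L\rangle_k}{N}=\bigl(1+O(\lambda^{-1/2})\bigr)\times\begin{cases}1/4,&k=1,\\ (1-\log2)\,e^{-\lambda},&2\le k\le\kappa N,\\ e^{-\lambda}/4,&M\le k\le N,\end{cases}$$

*simultaneously for all these $k$. The implied constant is absolute.*

The last line includes the exact answer. For large $\lambda$, the first order is therefore too high by a factor close to $e^\lambda$, and all orders from 2 to $\kappa N$ are too high by a factor close to $4(1-\log2)$.

The picture behind the proof is the following. About $\lambda M/d$ units keep some spare capacity, and a fraction $e^{-\lambda}$ of the users has no edge of value 2 to any of them. These *trapped* users may also sit on edges of value 1, so they have twice as many options as the others. The approximation responds by doubling their odds of being active, from $p$ to $2p/(1+p)$ in probability.

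#### Typical properties of an instance

Throughout the proof, $o(N)$ denotes a quantity whose ratio to $N$ can be made arbitrarily small, for fixed $\lambda$, by taking first $d$, then $C$, then $M$ large. Such bounds are uniform in $t$, in $k$ and in the sets involved. We put $\gamma=d^{-1/4}$ and restrict $s$ to the two values $\pm\lambda^{-1/2}$. Note that $N/2\le CM\le N$.

Let $\Gamma_u$ and $\Gamma'_u$ be the sets of units that have value 2 and value 1 for user $u$. For $\Omega\subseteq\mathsf S$, the trapped users form the set

$$I(\Omega)=\{u:\Gamma_u\cap\Omega=\emptyset\}.$$

A user is *$A$-typical* if both $|\Gamma_u\cap A|$ and $|\Gamma'_u\cap A|$ are within $d^{2/3}$ of $d|A|/M$. Put $m_0=\lfloor\lambda M/d-M^{2/3}\rfloor$. With probability tending to one, the instance has the following properties.

- **(R1)** For every $A\subseteq\mathsf S$, at most $N/d^3$ users are not $A$-typical.
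- **(R2)** For every $\Omega$ of size $m_0$, and for $f(p)=p$ or $f(p)=\log(1+e^sp)$, we have $\sum_{u\in I(\Omega)}f(p_u)=Ne^{-\lambda}\int_0^1f+o(N)$.
- **(R3)** The sums over all users of $p_u$, $p_u(1-p_u)$ and $\log(1+p_u)$ are within $M^{3/5}$ of their means. Also, $\sum_u\log(g_u/d)=o(N)$, where $g_u=3+\max(d,|\Gamma_u|,|\Gamma'_u|)$.
- **(R4)** For some $\kappa'=\kappa'(d,C)>0$, every set of $v$ vertices with $1\le v\le\kappa'N$ spans fewer than $6v/5$ edges.

Indeed, for a fixed set of units the users contribute independently. By Hoeffding's inequality, a sum of $N$ independent terms in $[0,1]$ deviates from its mean by more than $\sqrt{MN}\le N/\sqrt C$ with probability at most $2e^{-2M}$. This survives a union bound over the $2^M$ sets. Properties (R1) and (R2) follow, since a user is atypical with probability at most $4e^{-d^{1/3}/3}$ by Bernstein's inequality, and is trapped with probability $(1-d/M)^{m_0}\to e^{-\lambda}$.

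Property (R3) follows from Chebyshev's inequality and $\mathbb E\log(g_u/d)=O(d^{-1/2})$. For (R4), put $j=\lceil6v/5\rceil$. The expected number of violating sets of size $v$ is at most

$$\binom{N+M}{v}\binom{v^2}{j}(2d/M)^j\le\bigl[c\,(v/N)^{1/5}\bigr]^v,$$

with $c=c(d,C)$. The sum over $v\le\kappa'N$ tends to zero when $\kappa'$ is small. From now on we fix an instance satisfying (R1)–(R4).

#### Counting the equilibria

The law $Q_k$ is not known explicitly, so we need bounds that hold for individual patterns $t$. We take $\Phi=L$ in the definition of $Z_t$.

**Lemma 2.** *For every $t$,*

$$\log Z_t(s)\le|t|\log d+T^*(t)\log(1+e^s)+o(N),$$

*where $T^*(t)=\max\{|t\cap I(\Omega)|:C(M-|\Omega|)\le|t|\}$.*

*Proof.* Classify the equilibria by the set $\Omega$ of units that are not full, which satisfies $C(M-|\Omega|)\le|t|$. An active user outside $I(\Omega)$ must receive value 2, so she contributes a factor at most $g_u$. An active user in $I(\Omega)$ contributes at most $|\Gamma_u|+e^s|\Gamma'_u|+e^{2s}\le(1+e^s)g_u$. Now use (R3) and $M\log2=o(N)$. ∎

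**Lemma 3.** *If $|\Omega|\le\gamma M$ and $N/d^2\le|t|-C(M-|\Omega|)\le\gamma N$, then*

$$\log\mathcal N(t)\ge|t|\log d+|t\cap I(\Omega)|\log2-o(N).$$

*Proof.* We discard the units that are hard to fill, assign the users at random, and repair the loads. The hypotheses give $|t|=CM+O(\gamma N)$.

*Pruning.* Let $W(A)=t\setminus I(A)$ be the set of active users with an edge of value 2 into $A$. Since $\gamma d>d^{2/3}$, property (R1) gives

$$|W(A)|\ge|t|-N/d^3\qquad\text{whenever }|A|\ge\gamma M.\tag{3}$$

Let $A_0$ be a largest subset of $\mathsf S\setminus\Omega$ with $|A_0|\le2\gamma M$ and $|W(A_0)|\le2C|A_0|$. By (3), $|A_0|<\gamma M$. Put $\Omega'=\Omega\cup A_0$ and $F=\mathsf S\setminus\Omega'$. The maximality of $A_0$ implies

$$|W(A)|>2C|A|\qquad\text{for all nonempty }A\subseteq F\text{ with }|A|\le\gamma M.\tag{4}$$

Also, $|t\cap I(\Omega')|\ge|t\cap I(\Omega)|-2\gamma N$.

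*Random proposals.* In a proposal, each $F$-typical active user picks a unit in $\Gamma_u\cap F$, or in $(\Gamma_u\cup\Gamma'_u)\cap F$ if she belongs to $I(\Omega')$. Capacities are ignored, and the other users are unserved. The two kinds of users have $d(1+O(\gamma))$ and $2d(1+O(\gamma))$ choices. The logarithm of the number of proposals is therefore at least

$$|t|\log d+|t\cap I(\Omega)|\log2-O(\gamma N).$$

Take a uniform proposal and fix $A\subseteq F$. A participating user who is $A$-typical picks a unit in $A$ with probability $|A|/M+O(\gamma)$. So the expected load on $A$ is $C|A|+O(\gamma N)$. By Hoeffding's inequality and a union bound, at least half of the proposals put a load $C|A|+O(\gamma N)$ on every $A$ simultaneously. For these proposals, the total excess and the total deficit on $F$ are both $O(\gamma N)$.

*Repair.* Disconnect the users in excess. Suppose that the total deficit on $F$ is $r>0$. Let $A_1$ be the set of units of $F$ that are not full, so that $|A_1|\ge r/C$. Obtain $A_{i+1}$ from $A_i$ by adding the units that currently serve a user of $W(A_i)$.

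At least $N/d^2$ active users are unserved. If $W(A_i)$ contains none of them, then $|A_i|<\gamma M$ by (3), and (4) gives $|A_{i+1}|\ge|W(A_i)|/C>2|A_i|$. Hence $W(A_i)$ contains an unserved user for some $i\le1+\log_2(N/r)$.

Send this user along an edge of value 2 into $A_i$. Suppose that the unit she reaches first appeared in $A_j$. If $j>1$, it serves a user of $W(A_{j-1})$, whom we send along an edge of value 2 into $A_{j-1}$. We continue in this way until we reach $A_1$. This moves at most $i$ users and lowers the deficit by one. Summing over $r$, we fill all of $F$ after changing the choices of at most $h=O(\gamma N\log d)$ users in total.

*Completion.* Every served user now has value 2 or belongs to $I(\Omega')$. In the second case all her units of value 2 lie in $F$ and are full. So all served users are content, and Lemma 1 completes the assignment to an equilibrium without changing it on $F$. Each equilibrium arises from at most

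$$\sum_{j\le h}\binom Nj(3d)^j=e^{O(\gamma N\log^2d)}=e^{o(N)}$$

proposals. ∎

#### A congested population that passes all tests of linear order

Put each unit in a random set $\Omega$ independently with probability $\delta=\lambda/d+4/d^2$. Let $X_u=|\Gamma_u\cap\Omega|$, and let $\pi_u$ be its binomial law. For an $\mathsf S$-typical user define

$$\psi_u(j)=(-1)^j\binom3j\frac{\pi_u(0)}{\pi_u(j)}\quad(0\le j\le3),\qquad\psi_u(j)=0\quad(j>3).$$

For the other users set $\psi_u=0$. As $d\to\infty$, the four nonzero values tend uniformly to $1,\ -3/\lambda,\ 6/\lambda^2,\ -6/\lambda^3$. Hence $|\psi_u|\le1$ for large $d$.

Given $\Omega$, activate the users independently with probabilities

$$\theta_u=p_u+\frac{p_u(1-p_u)}{1+p_u}\,\psi_u(X_u)\in[0,1].$$

Call the resulting law of $t$ the *planted law* $Q$.

**Lemma 4.** *The planted law belongs to $\mathcal Q_k$ for all $k\le\kappa N$, where $\kappa=\kappa'/(d+1)$.*

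*Proof.* Third differences annihilate quadratics, so $\psi_u(X_u)$ is orthogonal to every polynomial of degree at most two in $X_u$. Expand it in the orthogonal basis $\prod_{a\in B}(\mathbf 1[a\in\Omega]-\delta)$, with $B\subseteq\Gamma_u$. The conditional expectation of such a product given $X_u$ is a polynomial of degree $|B|$. Hence only sets with $|B|\ge3$ occur in the expansion.

Let $W$ be a nonempty set of at most $\kappa N$ users. The moment $\mathbb E_Q\prod_{u\in W}(t_u-p_u)$ is proportional to $\mathbb E\prod_{u\in W}\psi_u(X_u)$, so we may assume that all users in $W$ are $\mathsf S$-typical. A term in the expansion of this product is indexed by sets $(B_u)_{u\in W}$. Its mean vanishes unless every unit of $B=\bigcup_uB_u$ is covered at least twice.

In that case the number $j=\sum_u|B_u|$ of edges satisfies $j\ge3|W|$ and $j\ge2|B|$, so $j\ge\frac65(|W|+|B|)$. Since $j\le2d|W|$, we also have $|W|+|B|\le(d+1)|W|\le\kappa'N$. This contradicts (R4). Thus all these moments vanish, which is equivalent to $Q\in\mathcal Q_k$. ∎

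#### Proof of Theorem 1

Define

$$G_1(s)=\tfrac12\log(1+e^s),\qquad G_2(s)=\int_0^1\log(1+e^sp)\,dp.$$

Let $(\alpha,G)$ be $(1,G_1)$, $(e^{-\lambda},G_2)$ and $(e^{-\lambda},G_1)$ in the three ranges of $k$. We will show in each range that

$$S_k\ge\tfrac N2\log d+\alpha N\,\bigl(G(0)-14/\lambda\bigr)-o(N),\tag{5}$$

$$S_k+s\langle L\rangle_k\le\tfrac N2\log d+\alpha N\,G(s)+o(N).\tag{6}$$

Subtract (5) from (6), take $s=\pm\lambda^{-1/2}$, and use $|G''|\le1/4$. This gives $|\langle L\rangle_k/(\alpha N)-G'(0)|\le15\lambda^{-1/2}$. Since $G_1'(0)=1/4$ and $G_2'(0)=1-\log2$, the theorem follows.

*Orders $2\le k\le\kappa N$.* The planted law is pairwise independent, so $|t|/N\to1/2$ in probability as $M\to\infty$. Also $|\Omega|/M\to\delta$. Up to terms that are negligible as $M\to\infty$, we therefore have $|t|-C(M-|\Omega|)=4CM/d^2$. So Lemma 3 applies with probability tending to one, and otherwise we use $\log\mathcal N\ge0$. By convexity of relative entropy,

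$$\Psi(Q)\ge\tfrac N2\log d+\sum_u\mathbb E\bigl[\theta_u\mathbf 1[X_u=0]\log2-\mathrm{kl}(\theta_u\|p_u)\bigr]-o(N),$$

where $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

Consider an $\mathsf S$-typical user. If $X_u=0$, which has probability $e^{-\lambda}+o(1)$, then $\theta_u=2p_u/(1+p_u)$ and the bracket equals $\log(1+p_u)$. If $X_u>0$, we use $\mathrm{kl}(\theta_u\|p_u)\le(\theta_u-p_u)^2/[p_u(1-p_u)]\le\psi_u(X_u)^2$, together with

$$\mathbb E[\psi_u(X_u)^2;\,X_u>0]=e^{-\lambda}\bigl(9/\lambda+18/\lambda^2+6/\lambda^3\bigr)+o(1)\le14e^{-\lambda}/\lambda.$$

Atypical users contribute nonnegative terms. With (R1), (R3), Lemma 4 and (1), this proves (5).

For (6), let $T(t)=\max_{|\Omega|=m_0}|t\cap I(\Omega)|$. For every $k\ge2$, Chebyshev's inequality gives $|t|\le N/2+M^{2/3}$ with $Q_k$-probability tending to one. On this event every set $\Omega$ allowed in Lemma 2 has at least $m_0$ elements, so $T^*\le T$. Hence (2) yields

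$$S_k+s\langle L\rangle_k\le\tfrac N2\log d+\log(1+e^s)\,\mathbb E_{Q_k}T-\mathrm{KL}(Q_k\|P)+o(N).\tag{7}$$

By the Gibbs variational inequality, the two middle terms add up to at most

$$\log\mathbb E_P(1+e^s)^{T}\le M\log2+\max_{|\Omega|=m_0}\sum_{u\in I(\Omega)}\log(1+e^sp_u).$$

Property (R2) now gives (6).

*Orders $k\ge M$.* Apply Lemma 3 with the same random set $\Omega$, but with $t\sim P$ independent of it. This gives (5) for $S_N$, and $S_k\ge S_N$.

Let $j$ be the even number in $\{M-1,M\}$. The $j$-th moment of $\sum_{u\in I(\Omega)}(t_u-p_u)$ is the same under $Q_k$ as under $P$, and it is at most $(jN)^{j/2}$. The expected maximum of these sums over $\Omega$ is therefore at most $2^{M/j}\sqrt{jN}=o(N)$. By (R2), $\mathbb E_{Q_k}T\le Ne^{-\lambda}/2+o(N)$, and (7) gives (6).

*Order $k=1$.* Inequality (6) follows from (2), Lemma 2 and $T^*\le|t|$. For (5), put $\eta=d^{-1/2}$ and mix two product laws. With probability $1-\eta$ use the activity probabilities $p_u+\eta p_u(1-p_u)$. With probability $\eta$ use $p_u-(1-\eta)p_u(1-p_u)$. The mixture belongs to $\mathcal Q_1$, and its relative entropy is at most $2\eta N$.

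In the first component, $|t|-CM=N(\eta/6+O(\lambda/d))$ with probability tending to one. Lemma 3 then applies with $\Omega=\emptyset$, so

$$S_1\ge(1-\eta)\tfrac N2\log(2d)-o(N)=\tfrac N2\log(2d)-o(N).$$

This is stronger than (5). ∎

### Results on worst-case instances

On designed instances, both the error and the required order are much larger.

**Theorem 2.** *Fix $0<\epsilon<1/4$ and an integer $V\ge2$. There are constants $\Delta$ and $c>0$, and arbitrarily large instances with all $p_u=1/2$, all degrees at most $\Delta$, all capacities equal to $\Delta$, and $(w_{ua},v_{ua})\in\{(1,V),(\Delta,1)\}$, such that the following hold.*

*(a) With probability at least $1-e^{-cN}$ under $P$, every Nash equilibrium gives value $V$ to all but at most $\epsilon N$ active users. Moreover, $S_N\le\epsilon N$.*

*(b) For every $1\le k\le(1/2-\epsilon)N$, the expected number of users who receive value $V$ under $P_k$ is at most $\epsilon N$. Moreover, $S_k\ge N/\epsilon$.*

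For small $\epsilon$, the exact average utility is thus close to $VN/2$, while the prediction is at most about $N/2$. We build a game in which congestion can sustain itself only when certain parities of $t$ are close to a codeword.

#### Definition of the instances

Call an edge *light* if $(w,v)=(1,V)$ and *heavy* if $(w,v)=(\Delta,1)$. A unit is *jammed* if it serves a user through a heavy edge, in which case it is full. Since $\Delta$ bounds the degrees, a unit that is not jammed has room for all its light edges. So a user on a heavy edge is content exactly when all her light neighbors are jammed.

Take $D$, $\rho$ and $H$ from (F1). Choose $0<\tau<1/10$ with $h_2(5\tau)<\rho$, where $h_2$ is the binary entropy in bits, and take $D'$ from (F2). Let $b$ be a large multiple of 4, and put

$$\ell=\lceil b^{2/3}\rceil,\qquad R=\lceil b^{1/10}\rceil,\qquad i_0=b/4-\ell,\qquad i_1=b/4+\ell.$$

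Finally, let $n$ be a large multiple of $Db^2$. Implied constants below depend only on $\epsilon$.

*Cells and blocks.* Each column $j$ of $H$ corresponds to a *cell* of $b$ users, called its members. Let $c_j$ be the number of active members. The cell has $b$ ordered units called *counting slots*, and a unit called a *link slot* for each row $v$ with $H_{vj}=1$. Every member has heavy edges to all slots of her cell.

Group the cells into $m=n/b^2$ *blocks* of $b^2$ cells, and place the blocks on the vertices of the graph in (F2). Each block has a further unit, its *hub*. In each cell, $R$ members are *anchors* and have no light edge. Every other member has one light edge, to the hub of her block.

*Tests.* We define some monotone functions of the set of jammed slots. Let $X_v$ indicate that all link slots of row $v$ are jammed. For $i_0\le i\le i_1$, let $Y_{ji}$ indicate that the first $2i$ counting slots of cell $j$ are jammed. The *score* of the cell is

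$$\sigma_j=2i_0+2\sum_{i=i_0+1}^{i_1}Y_{ji}+\sum_vH_{vj}X_v.$$

A block *passes* if all its cells have $Y_{ji_0}=1$ and their scores sum to at least $b^2(b/2-\tau)$. A block is *enabled* if at least $(1-\tau)D'$ of its neighbors pass.

*Gates.* Give each block a monotone circuit that computes whether it passes and, from the pass gates of its neighbors, whether it is enabled. Use one AND gate for each $X_v$ and each $Y_{ji}$ that it needs, one AND gate for the conjunction in the pass condition, and (F3) for the two thresholds. This takes $O(b^2\ell\log^2b)$ gates per block.

Represent each gate by a unit, and let the gate that outputs "enabled" be the hub. Regard an AND gate as one *term* containing all its inputs, and an OR gate as two terms with one input each. For each term add $R$ *gate users*, with light edges to the inputs of the term and a heavy edge to the gate.

Anchors and gate users together number $O(nR\ell\log^2b)=O(nb^{4/5})$, a fraction $O(b^{-1/5})$ of all users. Every user has degree at most $b^3$. The degrees of the units are also bounded independently of $n$, and we let $\Delta$ be the maximum degree.

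#### The exact measure

Consider any equilibrium. If a gate is jammed, then all inputs of one of its terms are jammed. By induction along the circuits, a jammed gate evaluates to one. In particular, a block whose hub is jammed is enabled.

Let $J$ be the set of passing blocks. Since $2i_0>R$, a passing block has a member on a slot who is not an anchor. Its hub must then be jammed, so it is enabled. Thus $e(J)\ge(1-\tau)D'|J|$, and (F2) implies that either $J=\emptyset$ or $|J|\ge(1-2\tau)m$.

Call a block *crowded* if it has more than $b^2(b/2+\tau)$ active members. Under $P$, blocks are crowded independently, with probability at most $e^{-2\tau^2b}\le\tau/2$. So, except with exponentially small probability, at most $\tau m$ blocks are crowded.

In a passing block, each cell satisfies

$$\sigma_j\le c_j,\qquad\sigma_j\equiv(H^\top X)_j\pmod 2,$$

where the inequality holds because each jammed slot serves a different active member. If the block is not crowded, then $\sum_j(c_j-\sigma_j)\le2\tau b^2$. So at most $2\tau b^2$ of its cells have $c_j\not\equiv(H^\top X)_j$.

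Suppose that $J\ne\emptyset$ and that at most $\tau m$ blocks are crowded. Then the vector $(c_j\bmod2)_j$ is within Hamming distance $2\tau n+\tau n+2\tau n=5\tau n$ of the row space of $H$. Under $P$ this vector is uniform, so the probability that it lies this close is at most $2^{(h_2(5\tau)-\rho)n}$.

Outside an event of probability $e^{-cN}$, every equilibrium therefore has $J=\emptyset$. No block is then enabled, no hub is jammed, and all active members other than anchors sit on their hubs. Only anchors and gate users have any choice, so $\log\mathcal N(t)=O(Nb^{-1/5}\log b)$. On the exceptional event, $\log\mathcal N(t)\le N\log(b^3+1)$. This proves (a) for large $b$ and $n$.

#### The truncated measures

Choose a uniform binary vector $\xi$ indexed by the rows of $H$. In each cell, independently, choose the activities uniformly subject to $c_j\equiv(H^\top\xi)_j\pmod2$. Activate the gate users independently with probability $1/2$. Call the resulting law $Q$. Its density with respect to $P$ is at most $2^n$, so $\mathrm{KL}(Q\|P)\le n\log2$.

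The mean $\mathbb E_Q(-1)^{|t\cap W|}$ vanishes unless $W$ is a union of whole cells whose indicator vector $z$ satisfies $Hz=0$. By (F1), a nonempty such $W$ has more than $(1-\epsilon)nb/2\ge(1/2-\epsilon)N$ users. Hence $Q\in\mathcal Q_k$ throughout the range in (b).

Call a block *sound* if the following four conditions hold:

1. Each of its cells has $|c_j-b/2|\le\ell$.
2. It has at least $b^2(b/2-\tau)$ active members.
3. Every cell that shares a row of $H$ with one of its cells has at least $D$ active anchors.
4. Every term in its circuit has an active gate user.

These conditions involve a bounded number of users, so for large $n$ they have the same probability under $Q$ as under $P$. By Hoeffding's inequality and a union bound, they fail with probability at most $b^{-2}$ when $b$ is large. With $Q$-probability at least $1-1/b$, there are thus at most $m/b$ unsound blocks. Assume that this is the case.

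Delete the unsound blocks, and then repeatedly delete any block with more than $\tau D'$ deleted neighbors. At most $2m/b$ blocks are deleted. Otherwise, at the moment when the deleted set $F$ has twice its initial size, we would have $e(F)>\tau D'|F|$ and $|F|/m\le2/b\le\tau/2$, contradicting (F2).

We now construct equilibria. In a cell $j$ of a surviving block, let $a_j\le D$ be the number of link slots whose row has $\xi_v=1$. Place all $c_j$ active members on these link slots and on the first $c_j-a_j$ counting slots. This can be done in $c_j!$ ways. In each cell of a deleted block that has at least $D$ active anchors, use anchors to jam the link slots with $\xi_v=1$, and leave the other slots empty.

By condition 3, $X_v=\xi_v$ for every row that meets a surviving block. The number $c_j-a_j$ is even, and by condition 1 it lies between $2i_0$ and $2i_1$. So $\sigma_j=c_j$ in surviving blocks. By condition 2 all these blocks pass, and by the deletion rule they are all enabled. Deleted blocks do not pass, since their counting slots are empty.

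Using condition 4, jam every gate of a surviving block that evaluates to one with an active user of a satisfied term. In particular, this jams the hubs of all surviving blocks. Every served user now has all her light neighbors jammed, so she is content. Lemma 1 completes each of these assignments to a different equilibrium.

Since $\log c_j!\ge(b/2)\log b-O(b)$ in surviving blocks, (1) gives

$$S_k\ge(1-1/b)(1-2/b)\,n\Bigl(\frac b2\log b-O(b)\Bigr)-n\log2\ge\frac N2\log b-O(N).\tag{8}$$

Finally, apply (2) with $\Phi$ equal to the number of members served by slots, and with $s=-\log b$. A member is unserved, on her hub, or on one of at most $b+D$ slots. For large $b$ this gives

$$Z_t(s)\le\Bigl(2+\frac{b+D}{b}\Bigr)^{nb}(b^3+1)^{N-nb}\le e^{2N}.$$

With (8), we obtain $\langle\Phi\rangle_k\ge N/2-O(N/\log b)$. The users counted by $\Phi$ receive value 1, and $\langle|t|\rangle_k=N/2$. So the expected number of users who receive value $V$ is $O(N/\log b)$. Together with (8), this proves (b) for large $b$. ∎

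### Results beyond order $N/2$

Neither failure in Theorem 2 can persist at order $(1/2+\epsilon)N$.

**Theorem 3.** *Consider any instance with all $p_u=1/2$ and user degrees at most $\Delta$. If $\epsilon>0$ and $(1/2+\epsilon)N\le k\le N$, then every observable $\Phi$ satisfies*

$$|\langle\Phi\rangle_k-\langle\Phi\rangle_N|\le\sqrt{\frac{\operatorname{Var}_{P_N}\Phi}{2\epsilon}},$$

*and the entropy satisfies*

$$0\le S_k-S_N\le\frac{N^{3/4}\log(\Delta+1)}{2\sqrt\epsilon}.$$

In particular, an event whose exact probability tends to zero also has vanishing probability under $P_k$. Likewise, an observable with variance $o(N^2)$ is predicted to within $o(N)$.

*Proof.* Expand $f=Q_k/P$ in the characters $(-1)^{|t\cap W|}$. Its coefficients satisfy $\hat f(\emptyset)=1$ and $\hat f(W)=0$ for $1\le|W|\le k$. Let $t\oplus u$ be $t$ with coordinate $u$ flipped. Following [12], we use $f\ge0$ to write

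$$0\le\sum_u\mathbb E_P[f(t)f(t\oplus u)]=\sum_W(N-2|W|)\hat f(W)^2\le N-2\epsilon N\,\|f-1\|_2^2.$$

Thus $\|f-1\|_2^2\le1/(2\epsilon)$. Since $P_k=fP_N$, the first claim follows from the Cauchy–Schwarz inequality.

By Lemma 1, the function $g=\log\mathcal N$ is monotone. Its values lie in $[0,K]$, where $K=N\log(\Delta+1)$. Let $\partial_ug$ be half the increment of $g$ when $u$ becomes active. It lies in $[0,K/2]$ and has mean $|\hat g(\{u\})|$. The usual influence bound for monotone functions [17] then reads

$$\sum_W|W|\,\hat g(W)^2=\sum_u\mathbb E_P(\partial_ug)^2\le\frac K2\sum_u|\hat g(\{u\})|\le\frac{K^2\sqrt N}{4}.$$

The part of $g$ of degree above $k$ therefore has squared norm at most $K^2/(2\sqrt N)$. Only this part contributes to $\mathbb E_P[(f-1)g]$. Since $0\le S_k-S_N\le\mathbb E_P[(f-1)g]$, another application of Cauchy–Schwarz proves the second claim. ∎

## Discussion

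We have shown that raising the order of the mirror approximation does not in general give a practical route to the quenched average. In the random ensemble of Theorem 1, the step from order 1 to order 2 removes most of the error. What remains is an overestimate of the loss by about 23%, which persists up to a linear order. For bounded-degree games with activity probabilities $1/2$, the order needed to guarantee the entropy per user and the self-averaging observables is asymptotically $N/2$. At that order the expansion already contains about half of its $2^N$ terms.

These results do not contradict the numerical tests in [1], which were run at moderate degree and capacity. They also do not describe every fixed point of the mirror-message equations. Belief Propagation is a second approximation, and a metastable solution can be more accurate than the measure it was meant to compute, as happens in [6]. Such accuracy would need an explanation other than the matching of low-order activity statistics.

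Two quantitative questions remain. For random instances, our bounds leave open the orders between $\kappa N$ and $M$, and the constant $\kappa$ that we obtain is small. For activity probabilities other than $1/2$, we have not determined the worst-case threshold.
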